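# Conflict graphs and exact routings for the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conflict graph of an instance of the routing and spectrum allocation (RSA) problem joins two demands if their paths share an arc in every feasible solution. It links the DR-AOV polytope to interval coloring polytopes. We ask which conflict graphs can be attained by an *exact* routing, in which only conflicting demands meet. Consider directed networks in which the number of slots exceeds the minimum by at least the largest volume. In this setting, we prove that $2^{n^2/4+o(n^2)}$ labelled graphs on $n$ vertices are attained by exact routings. They include all bipartite graphs, but not all split, cobipartite, or 3-colorable graphs. In the same setting, every graph covered by five cliques is a conflict graph. Hence, for almost every such conflict graph, no instance has a routing whose face projects onto the interval coloring polytope. With fewer slots, no induced subgraph is forbidden.

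*Keywords:* routing and spectrum allocation; conflict graph; disjoint paths; hereditary classes

## 1. Introduction

An instance of the *routing and spectrum allocation* (RSA) problem consists of a digraph $G=(V,E)$, a number $\bar s$ of slots, and a set $D$ of demands. A demand $d$ has a source $s(d)$, a different target $t(d)$ reachable from it, and a positive integer volume $v(d)$. A *route* of $d$ is a path from $s(d)$ to $t(d)$, and a *routing* selects one route per demand. Paths *meet* if they share an arc, and are *disjoint* otherwise. A solution is a routing together with $v(d)$ consecutive slots for each $d$, such that demands whose routes meet have no common slot.

Once the routing is fixed, what remains is an interval coloring of its intersection graph. Bertero and Marenco [5] introduced a graph that does not depend on the routing: the *conflict graph* $G_C$, whose edges are the pairs of demands that meet in every solution. They use it to carry inequalities from the chromatic scheduling polytope [10] of $G_C$ to the DR-AOV formulation [4].

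In this formulation, the binary variable $y_{de}$ states that $d$ uses the arc $e$, the integer variable $l_d$ is the first slot of $d$, and the binary variable $x_{dd'}$ places $d$ before $d'$. Each vector $(y_{de})_{e\in E}$ is a unit flow from $s(d)$ to $t(d)$ and, for all $d\ne d'$ and $e\in E$,

$$x_{dd'}+x_{d'd}\ge y_{de}+y_{d'e}-1, \tag{1}$$

$$l_d+v(d)\le l_{d'}+\bar s(1-x_{dd'}), \tag{2}$$

$$0\le l_d\le \bar s-v(d). \tag{3}$$

The upper bound in (3) is printed as $\bar s-1$ in [5]. We use the form that keeps the whole interval inside the spectrum.

The graph $G_C$ is contained in the intersection graph of every feasible routing. It is natural to ask which graphs can play both roles at once, since RSA then reduces exactly to coloring $G_C$.

Earlier work suggests that there might be no restriction. Every graph is the intersection graph of some family of paths, which underlies the hardness of wavelength assignment [7]. Deciding whether two demands have disjoint routes is NP-complete [8]. With auxiliary demands and load constraints, single-source unsplittable flows encode every loopless independence system [2]. On the restrictive side, the closest work we know is the theory of bridge girth [6], which bounds the size of path systems in which no path can be bypassed along the others. Our routings may have many bypasses, provided that none of them removes an intersection.

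In this work we determine the number of attainable graphs, up to the lower-order term in the exponent, when the number of spare slots is at least the largest volume. This range contains all those in which [5] proves facetness results. We also show that conflict graphs in this range are far more numerous than attainable ones. We do not decide whether every graph is a conflict graph in this range.

Section 2 gives the polyhedral meaning of the question and the threshold on the number of slots. Section 3 contains the constructions, the obstructions, and the resulting count. Section 4 discusses what remains open.

## 2. The conflict graph

Let $s_{\min}$ be the least number of slots admitting a solution, and let $\Delta=\max_{d\in D}v(d)$. We write $P(G,D,\bar s)$ for the convex hull of the integer solutions of the formulation.

An *interval coloring* of $G_C$ is an integer vector $l$ satisfying (3) that gives disjoint intervals to adjacent demands. The *chromatic scheduling polytope* $C(G_C,\bar s)$ is the convex hull of these vectors, each extended by the ordering variables $x_{dd'}$ of the edges $dd'$ with $d<d'$. The projection $\pi$ onto these coordinates maps $P(G,D,\bar s)$ into $C(G_C,\bar s)$.

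**Definition 1.** *A routing $R$ is* exact *if its intersection graph is $G_C$. We denote by $F_R$ the face of $P(G,D,\bar s)$ on which $y$ is the incidence vector of $R$.*

**Proposition 1.** *Let $\bar s\ge s_{\min}+\Delta$.*

*(a) Two demands are adjacent in $G_C$ if and only if they have no disjoint routes.*

*(b) A routing $R$ is exact if and only if $\pi(F_R)=C(G_C,\bar s)$.*

*Proof.* Suppose that $d$ and $d'$ have disjoint routes. Take a solution with $s_{\min}$ slots and shift all its intervals up by $\Delta$. Then give $d$ and $d'$ their disjoint routes, with $l_d=l_{d'}=0$. The result is a solution, so $d$ and $d'$ are not adjacent. The converse is immediate, and (a) follows.

If $R$ is exact, every interval coloring of $G_C$ extends to a point of $F_R$, by setting $x_{dd'}=0$ on nonadjacent pairs. Conversely, let $\pi(F_R)=C(G_C,\bar s)$, and let $d,d'$ be nonadjacent. By the solution just constructed, the nonnegative function $l_d+l_{d'}$ vanishes somewhere on $F_R$, and hence at a vertex. By (1) and (2), the routes of $d$ and $d'$ in $R$ are disjoint. Routes of adjacent demands meet by (a). ∎

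Thus, above this threshold, $G_C$ depends only on the network and the terminals.

**Definition 2.** *Let $\mathcal C$ be the class of conflict graphs of instances with $\bar s\ge s_{\min}+\Delta$. Let $\mathcal C_k$ be the subclass arising from such instances in which each demand can be given a nonempty list of at most $k$ routes, so that any two nonadjacent demands have disjoint routes in their lists.*

The graphs attained by exact routings form the class $\mathcal C_1$. By Proposition 1(a), deleting demands does not change the adjacencies among the remaining ones. All these classes are therefore *hereditary*, that is, closed under induced subgraphs.

Below the threshold, every induced subgraph can occur. To see this we use the usual representation of a graph $H$ on $\{1,\dots,n\}$ by paths. Take node-disjoint arcs $e_{ij}=e_{ji}$, one for each edge $ij$. The route $R_i$ runs from a new source, through the arcs $e_{ij}$ in increasing order of $j$, to a new target. Consecutive pieces are joined by new paths of length two, called *connectors*. We denote this network by $N(H)$.

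**Theorem 1.** *For every graph $H$ and all integers $0\le\sigma<\Delta$, there is an instance with all volumes equal to $\Delta$ and $\bar s=s_{\min}+\sigma$ that has an exact routing and contains $H$ as an induced subgraph of $G_C$.*

*Proof.* Start with $N(H)$ and its $n$ demands. For each connector add $n-1$ auxiliary demands, from its middle node to its last node. Each auxiliary demand has only one route.

The first connector of $R_1$ cannot be avoided, so $s_{\min}\ge n\Delta$. Equality holds: give demand $i$ the $i$-th block of $\Delta$ slots, and give the other blocks to the auxiliary demands on each of its connectors. Since $\bar s<(n+1)\Delta$, each connector can carry at most one original demand.

Suppose that demands $1,\dots,i-1$ use $R_1,\dots,R_{i-1}$, and trace the route of $i$ backwards from its target. At the tail of $e_{ij}$ it must take a connector of $R_i$ or of $R_j$. If $j<i$, the latter is occupied. If $j>i$, every earlier shared arc of $R_j$ has the form $e_{hj}$ with $h<i$, so taking the latter would force us along $R_j$ back to $s(j)$. Hence demand $i$ uses $R_i$. By induction there is only one feasible routing, and it is therefore exact. ∎

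## 3. Conflict graphs and exact routings

Throughout this section $\bar s\ge s_{\min}+\Delta$, and we use Proposition 1(a) without further mention.

### 3.1. Families of conflict graphs

**Proposition 2.** *Every bipartite graph belongs to $\mathcal C_1$.*

*Proof.* Let $H$ have sides $A$ and $B$, and write the shared arcs of $N(H)$ as $e_{ab}$ with $a\in A$ and $b\in B$. A connector between two shared arcs keeps one index and increases the other. If a route of $a\in A$ has shared arcs, then the first and the last of them have first index $a$, so all of them do. Thus $R_a$ is the only route of $a$. The same holds for the vertices of $B$. ∎

Many more graphs appear if a demand may choose its route according to the demand it has to avoid. We check that two such choices agree by means of a cylindrical grid.

**Definition 3.** *For $M\ge3$, the* cylinder *$\Gamma$ has the nodes $(p,q)\in\mathbb Z_M^2$ with $p\neq q$, and all arcs $(p,q)\to(p+1,q)$ and $(p,q)\to(p,q+1)$ between such nodes. The nodes $(p,p-1)$ are called* inner. *For $e\in\mathbb Z_M$, we define the paths*

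$$S_e=(e,e+1),(e,e+2),\dots,(e,e-1),\qquad T_e=(e+1,e),(e+2,e),\dots,(e-1,e).$$

The paths $S_e$ and $T_e$ are node-disjoint. The first ends at an inner node, and the second starts at one.

**Lemma 1.** *Let $S$ be a path in $\Gamma$ from the first node of $S_e$ to an inner node. Let $T$ be a path in $\Gamma$ from an inner node to the last node of $T_f$. If $S$ and $T$ are node-disjoint, then $e=f$.*

*Proof.* Suppose that $e\ne f$, and choose integer representatives with $e<f<e+M$. Lift the paths to lattice paths in the plane strip $1\le q-p\le M-1$, so that $S$ starts at $(e,e+1)$ and $T$ ends at $(f-1,f)$. Both coordinates are nondecreasing along the lifts.

On the line $q-p=1$, the end of $S$ has first coordinate $e$, and the end of $T$ has first coordinate $f-1\ge e$. On the line $q-p=M-1$, the end of $S$ has first coordinate at least $e$, and the end of $T$ has first coordinate at most $f-M+1\le e$. The two lifts cross the strip with their ends in weakly opposite orders, so they have a common node. ∎

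**Theorem 2.** *Every graph whose vertex set can be partitioned into at most five cliques belongs to $\mathcal C$.*

*Proof.* We construct a network in which two demands have node-disjoint routes exactly when they are nonadjacent. Splitting each node into an arc then gives the result.

*Construction.* Let $K_1,\dots,K_5$ be the cliques. The index $c$ ranges over $\{1,2,3\}$ and is read modulo 3. Take four cylinders $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_*$, and assign to each vertex $u$ two disjoint sets of indices:

| | $u\in K_c$ | $u\in K_4$ | $u\in K_5$ |
|---|---|---|---|
| $X(u)$ | $\{c\}$ | $\{*\}$ | $\{1,2,3\}$ |
| $Z(u)$ | $\{c-1\}$ | $\{1,2,3\}$ | $\{*\}$ |

Give each vertex its own source and target. With $M$ large enough, assign distinct labels $\lambda(u,w)\in\mathbb Z_M$ to the ordered pairs of nonadjacent vertices, including the pairs $(u,u)$. For each label $e=\lambda(u,w)$, add

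- an arc from $s(u)$ to the first node of $S_e$ in every $\Gamma_\beta$ with $\beta\in X(u)$, and
- an arc from the last node of $T_e$ to $t(w)$ in every $\Gamma_\beta$ with $\beta\in Z(w)$.

For each $\beta$, add a node $I_\beta$ with arcs to all inner nodes of $\Gamma_\beta$, and a node $O_\beta$ with arcs from all of them. Finally, add nodes $g,h,m_1,m_2,m_3$ and, for all $\beta$ and $c$, the arcs

$$O_\beta\to g,\quad h\to I_\beta,\quad O_c\to m_c,\quad g\to m_c,\quad m_c\to h,\quad m_c\to I_{c+1}.$$

*Nonadjacent vertices have node-disjoint routes.* Up to exchanging the two vertices $u,w$, there are two cases. Let $e=\lambda(u,w)$. Superscripts indicate the cylinder.

If $u\in K_4$ and $w\in K_5$, take

$$s(u),S_e^*,O_*,g,m_3,I_1,T^1_{\lambda(u,u)},t(u)\qquad\text{and}\qquad s(w),S^2_{\lambda(w,w)},O_2,m_2,h,I_*,T^*_e,t(w).$$

Otherwise, $u\in K_c\cup K_5$ and $w\in K_{c+1}\cup K_4$ for some $c$, with $(u,w)\notin K_5\times K_4$. Write $Z(u)=\{\gamma\}$ and $X(w)=\{\beta\}$. The indices $c,\beta,\gamma$ are distinct, and we take

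$$s(u),S^c_e,O_c,m_c,h,I_\gamma,T^\gamma_{\lambda(u,u)},t(u)\qquad\text{and}\qquad s(w),S^\beta_{\lambda(w,w)},O_\beta,g,m_{c-1},I_c,T^c_e,t(w).$$

*Vertices with node-disjoint routes are nonadjacent.* Since $X(u)\cap Z(u)=\emptyset$, every route of $u$ first crosses some $\Gamma_\beta$ with $\beta\in X(u)$, and leaves it through $O_\beta$. Likewise, its last visit to a cylinder is to some $\Gamma_\gamma$ with $\gamma\in Z(u)$, entered through $I_\gamma$. We say that the route *starts in* $\beta$ and *ends in* $\gamma$.

Let $Q_u$ and $Q_w$ be node-disjoint routes. If $Q_u$ starts where $Q_w$ ends, Lemma 1 shows that they use the same label there. That label is $\lambda(u,w)$, so $u$ and $w$ are nonadjacent. We show that this always happens, up to exchanging $u$ and $w$.

Two vertices of the same clique would share $O_c$, $O_*$ or $I_*$, so $u$ and $w$ lie in different cliques. For $(u,w)$ in $K_c\times K_{c+1}$ or in $K_4\times K_5$, the claim follows from the table.

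Let $u\in K_c$ and $w\in K_4$. Then $Q_w$ contains $g$, the only successor of $O_*$, so $Q_u$ continues from $O_c$ to $m_c$. The route $Q_w$ cannot end in $c-1$, because $I_{c-1}\in Q_u$. If it ended in $c+1$, then $Q_u$ would continue from $m_c$ to $h$, and would contain both predecessors of $I_{c+1}\in Q_w$. Hence $Q_w$ ends in $c$.

Let $u\in K_5$ and $w\in K_{c+1}$. Then $Q_u$ contains $h$, the only predecessor of $I_*$, so $Q_w$ enters $I_c$ from $m_{c-1}$. The route $Q_u$ cannot start in $c+1$, because $O_{c+1}\in Q_w$. If it started in $c-1$, then $Q_w$ would enter $m_{c-1}$ from $g$, and would contain both successors of $O_{c-1}\in Q_u$. Hence $Q_u$ starts in $c$. ∎

### 3.2. Obstructions to exact routings

Two routes may meet many times and in any order, and the size of the network is not bounded. We use Ramsey theory to pass to demands whose first and last meetings behave uniformly.

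**Definition 4.** *A* pattern *is a graph with linearly ordered vertices, divided into consecutive intervals called* parts, *with no edge inside a part. The* type *of a tuple of distinct vertices records their order, their parts, and their adjacencies.*

*A* model *of a pattern identifies its vertices with demands in a network and selects a route $R_u$ for each vertex $u$, so that for $u,w$ in different parts:*

- *if $u$ and $w$ are nonadjacent, then $R_u$ and $R_w$ are disjoint;*
- *if $u$ and $w$ are adjacent, then they have no disjoint routes.*

Nothing is required inside a part.

**Definition 5.** *Fix a model and a tuple of vertices. A* segment *of the tuple is the longest initial, or the longest final, subpath of some $R_w$ that avoids $\bigcup_{u\in U}R_u$, where $w$ and the set $U$ are taken from the tuple. A* mark *is the first or the last arc of some $R_u$ that lies on a given segment, with $u$ in the tuple.*

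*Segments and marks are named by the positions in the tuple that define them. The* diagram *of the tuple records which marks exist, which segments contain them, and their order, with ties, along each segment. The model is* homogeneous *if tuples of the same type and of length at most 24 have the same diagram.*

Segments may be empty, and whole routes are segments (take $U=\emptyset$). The number of possible diagrams of tuples of length at most 24 is bounded independently of the network.

The theorem of Nešetřil and Rödl [11] and Abramson and Harrington [1] says the following. For finite ordered relational structures $A,B$ and any number of colors, there is a finite ordered structure in which every coloring of the induced copies of $A$ is constant within some induced copy of $B$. Applying it once for each type gives:

> **(R)** For every pattern $F$ and every integer $q$, there is a pattern $W$ with the same number of parts and the following property. Every $q$-coloring of the sets of at most 24 vertices of $W$ admits an induced copy of $F$ in which the color of a set depends only on the type of its increasing enumeration.

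Here the parts are encoded by unary relations. To make the resulting structure a pattern, discard the elements that are not in exactly one part, keep as edges the symmetrically related pairs in different parts, and sort the elements by part. These operations preserve the copies of $F$.

For $t\in\{2,3\}$, fix a pattern $F_t$ with $t$ parts that contains every pattern with $t$ parts and at most 24 vertices. Coloring by diagrams, (R) gives a pattern $W_t$ such that every model of $W_t$ contains a homogeneous model of $F_t$.

The next two lemmas concern a homogeneous model and involve at most 24 vertices.

**Lemma 2.** *Let $\mathbf z,\mathbf u^-,\mathbf u,\mathbf u^+$ be disjoint tuples, the last three of equal length, such that $(\mathbf z,\mathbf u^-,\mathbf u)$ and $(\mathbf z,\mathbf u,\mathbf u^+)$ have the same type.*

*(a) If a mark $\mu$ of $(\mathbf z,\mathbf u)$ lies on a segment of $\mathbf z$, then the corresponding marks $\mu^\pm$ of $(\mathbf z,\mathbf u^\pm)$ also lie on it, and $\mu$ is weakly between them.*

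*(b) Let $a\in\mathbf z$, and let $Y^-,Y,Y^+$ be corresponding segments of $(\mathbf z,\mathbf u^-)$, $(\mathbf z,\mathbf u)$, $(\mathbf z,\mathbf u^+)$. An initial or final subpath of $R_a$ that avoids $Y^-$ and $Y^+$ also avoids $Y$.*

*Proof.* By homogeneity, the marks $\mu^\pm$ exist and lie on the segment, and $\mu^-$ compares with $\mu$ as $\mu$ compares with $\mu^+$. This proves (a). For (b), if $R_a$ meets $Y$, apply (a) to the first or to the last arc of $R_a$ on $Y$. ∎

If $u<w$ and their routes meet, let $p(u,w)=p(w,u)$ be the first arc of $R_u$ on $R_w$. We write $\le$ for the order of arcs along a path.

**Definition 6.** *A triple $(a,r,r')$ with pairwise meeting routes is a* detour *if $p(a,r)\le p(r,r')$ on $R_r$ and $p(r,r')\le p(r',a)$ on $R_{r'}$.*

Any three vertices with pairwise meeting routes can be ordered to form a detour. Indeed, regard their three pairs as the corners of a triangle, whose sides are the three routes. Orient each side according to the order of its two marks, breaking ties arbitrarily. Every oriented triangle contains a directed path of length two, and this path gives the detour. In the language of [6], this treats 3-bridges and directed triangles alike.

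We call $a^-<a<a^+$ *twins over* $\mathbf z$ if they lie outside $\mathbf z$ and the tuples $(\mathbf z,a^-)$, $(\mathbf z,a)$, $(\mathbf z,a^+)$ have the same type. The following lemma is the main tool. It shows that twins turn any detour into a bypass of the whole middle of a route.

**Lemma 3.** *Let $(a,r,r')$ be a detour, let $\mathbf z$ contain $r$ and $r'$, and let $a^-<a<a^+$ be twins over $\mathbf z$. Let $\mathcal S$ be a family of segments of $\mathbf z$ that includes $R_r$ and $R_{r'}$. Let $\alpha$ and $\omega$ be the longest initial and final subpaths of $R_a$ avoiding all members of $\mathcal S$. Then $a$ has a route contained in*

$$\alpha\cup\omega\cup R_{a^-}\cup R_{a^+}\cup\bigcup\mathcal S .$$

*Proof.* Let $Y\in\mathcal S$ contain the arc of $R_a$ that follows $\alpha$, and let $Y'\in\mathcal S$ contain the arc that precedes $\omega$. For $u\in\{a^-,a,a^+\}$, let $\varphi(u)$ be the first arc of $R_u$ on $Y$, and let $\psi(u)$ be the last arc of $R_u$ on $Y'$.

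For $u=a$, the triple $(u,r,r')$ is a detour, and on $R_u$ we have

$$\varphi(u)\le p(u,r),\qquad p(r',u)\le\psi(u).$$

By homogeneity the same holds for $u=a^\pm$. By Lemma 2(a), there are $a',a''\in\{a^-,a^+\}$ with $\varphi(a)\le\varphi(a')$ on $Y$ and $\psi(a'')\le\psi(a)$ on $Y'$. Now follow $\alpha$, then

$$\varphi(a)\xrightarrow{Y}\varphi(a')\xrightarrow{R_{a'}}p(a',r)\xrightarrow{R_r}p(r,r')\xrightarrow{R_{r'}}p(r',a'')\xrightarrow{R_{a''}}\psi(a'')\xrightarrow{Y'}\psi(a),$$

and then $\omega$. This is a walk from $s(a)$ to $t(a)$, and it contains the required route. ∎

In a homogeneous model, the routes of a part either all meet pairwise or are pairwise disjoint. We call the part *meeting* or *disjoint* accordingly.

**Lemma 4.** *In a homogeneous model of $F_2$ or $F_3$, there is no detour $(a,r,r')$ together with a disjoint part not containing $a$.*

*Proof.* Suppose otherwise. Since $F_t$ contains all small patterns, we can choose a triple $(a,r,r')$ of the same type and five more vertices as follows:

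- $b^-<b<b^+$ lie in the disjoint part and are adjacent to $a$;
- $a^-<a<a^+$ are twins over $\mathbf z=(r,r',b^-,b^+)$;
- $a$ is the only neighbor of $b$ among the chosen vertices.

Apply Lemma 3 with $\mathcal S=\{R_r,R_{r'},R_{b^-},R_{b^+}\}$. The route $R_b$ avoids $R_{a^\pm}$ and every member of $\mathcal S$. By Lemma 2(b), applied to $b^-,b,b^+$ over the single vertex $a$, it also avoids $\alpha$ and $\omega$. Thus the adjacent vertices $a$ and $b$ have disjoint routes, a contradiction. ∎

When both parts are meeting, we have to reroute both demands.

**Lemma 5.** *In a homogeneous model of $F_2$, both parts are disjoint.*

*Proof.* A meeting part contains a detour. By Lemma 4, it therefore suffices to exclude the case in which both parts $A$ and $B$ are meeting. We choose 24 vertices.

In $B$, take

$$b_{\min}<\mathbf b^-<\mathbf b<\mathbf b^+<b_{\max},$$

where $\mathbf b^-,\mathbf b,\mathbf b^+$ are blocks of five increasing vertices, with middle vertices $b^-,b,b^+$. Take two more vertices $c^-<b<c^+$, lying between the second and fourth entries of $\mathbf b$.

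In $A$, take a detour $(a,r,r')$ and vertices $a^-<a<a^+$, with neither $r$ nor $r'$ between $a^-$ and $a^+$.

The edges among these vertices join $a$ to $b^-,b,b^+$, and join each of $a^-,a^+$ to $b^-,b^+$. There are no others.

For $w\in\{b^-,b,b^+\}$, let $U_w$ consist of $b_{\min}$, $b_{\max}$, and the other four vertices in the block of $w$. Let $\alpha_w$ and $\omega_w$ be the longest initial and final subpaths of $R_w$ that avoid the routes of $U_w$.

*Rerouting $b$.* All increasing triples in $B$ have the same type, and $b$ can occupy any of the three positions in a triple from its block. So $b$ is the first entry of a detour within that block. Apply Lemma 3 with the twins $c^-<b<c^+$ and the routes of $U_b$. Setting $U=U_b\cup\{c^-,c^+\}$, we obtain a route of $b$,

$$Q_b\subseteq\alpha_b\cup\omega_b\cup\bigcup_{u\in U}R_u .$$

*Rerouting $a$.* The vertices $a^-<a<a^+$ are twins over $(r,r',b_{\min},b_{\max},\mathbf b^-,\mathbf b^+)$. Apply Lemma 3 with

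$$\mathcal S=\{R_r,\ R_{r'},\ \alpha_{b^-},\ \omega_{b^-},\ \alpha_{b^+},\ \omega_{b^+}\}.$$

We obtain a route $Q_a\subseteq\alpha\cup\omega\cup R_{a^-}\cup R_{a^+}\cup\bigcup\mathcal S$.

*The new routes are disjoint.* We check the pieces of $Q_a$ in turn.

First, $r,r',a^-,a^+$ have no neighbor in $U\cup\{b\}$, so their routes avoid $Q_b$.

Second, let $w\in\{b^-,b^+\}$ and $u\in U\cup\{b\}$. If $u$ is $b_{\min}$ or $b_{\max}$, then $R_u$ avoids $\alpha_w$ and $\omega_w$ by definition. Otherwise $u^-<u<u^+$ for two vertices $u^\pm\in U_w$ on the same side of $w$. Lemma 2(b), applied over $w$, shows again that $R_u$ avoids $\alpha_w$ and $\omega_w$. Hence these four segments avoid $Q_b$.

Finally, $a$ has no neighbor in $U$, so $\alpha\cup\omega$ can meet $Q_b$ only in $\alpha_b\cup\omega_b$. Apply Lemma 2(b) to the three blocks over $(a,b_{\min},b_{\max})$. Since $\alpha$ and $\omega$ avoid $\alpha_{b^\pm}$ and $\omega_{b^\pm}$, they also avoid $\alpha_b$ and $\omega_b$.

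Thus $Q_a$ and $Q_b$ are disjoint although $a$ and $b$ are adjacent, a contradiction. ∎

Recall that a graph is *split* if its vertices can be partitioned into a clique and a stable set, and *cobipartite* if they can be partitioned into two cliques.

**Theorem 3.** *(a) Some 3-colorable graph does not belong to $\mathcal C_1$.*

*(b) For every $k\ge 1$, some split graph and some cobipartite graph do not belong to $\mathcal C_k$.*

*Proof.* For (a), regard $W_3$ as a graph. An exact routing for it would be a model, and would contain a homogeneous model of $F_3$ with three disjoint parts. Any triangle gives a detour, contradicting Lemma 4.

For (b), apply (R) to $W_2$ with $k^2$ colors, obtaining a pattern $W$. Turn the first part of $W$ into a clique. Leave the second part stable to obtain a split graph, or turn it into a clique to obtain a cobipartite graph.

Suppose that the resulting graph belongs to $\mathcal C_k$. Number the routes of each list from $1$ to $k$, repeating routes if necessary. Color each nonadjacent pair from different parts by a pair $(i,j)$ of numbers of disjoint routes, and color all other sets arbitrarily. In some copy of $W_2$, all these pairs have the same color $(i,j)$.

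Select route $i$ throughout the first part of this copy and route $j$ throughout the second. This is a model of $W_2$ in which the routes of the first part meet pairwise. It contains a homogeneous model of $F_2$, contradicting Lemma 5. ∎

### 3.3. The number of attainable graphs

The *coloring number* of a hereditary class is the largest $r$ with the following property: for some $j\in\{0,\dots,r\}$, the class contains all graphs that can be partitioned into $j$ cliques and $r-j$ stable sets.

We use a theorem of Alon, Balogh, Bollobás and Morris [3, Theorem 1], which sharpens results of Alekseev and of Bollobás and Thomason. If a hereditary class has finite coloring number $r\ge1$, then for some $\varepsilon>0$ and all large $n$ it has at most $2^{(1-1/r)n^2/2+n^{2-\varepsilon}}$ members on $\{1,\dots,n\}$.

Write $\mathcal C(n)$ and $\mathcal C_1(n)$ for the members of our classes on this vertex set.

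**Theorem 4.** *There is an $\varepsilon>0$ such that, for all large $n$,*

$$2^{\lfloor n^2/4\rfloor}\le|\mathcal C_1(n)|\le 2^{n^2/4+n^{2-\varepsilon}}\qquad\text{and}\qquad|\mathcal C(n)|\ge 2^{\lfloor 2n^2/5\rfloor}.$$

*Proof.* Fix a balanced partition into two stable sets, or into five cliques, and choose the remaining edges freely. Proposition 2 and Theorem 2 give the two lower bounds.

Among three parts, each prescribed to be a clique or a stable set, either all are stable, or two of them accommodate all split graphs or all cobipartite graphs. By Theorem 3 and Proposition 2, the coloring number of $\mathcal C_1$ is exactly 2. The upper bound follows from [3]. ∎

Together with Proposition 1(b), this gives the polyhedral form of the result.

**Corollary 1.** *All but a fraction $2^{-3n^2/20+o(n^2)}$ of the graphs $H\in\mathcal C(n)$ have the following property. In every instance with $\bar s\ge s_{\min}+\Delta$ and $G_C=H$, and for every routing $R$, the projection $\pi(F_R)$ is a proper subset of $C(G_C,\bar s)$.*

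Theorems 2 and 3(b) also apply to models that restrict each demand to a few precomputed routes.

**Corollary 2.** *For every $k$ there is a cobipartite graph $H\in\mathcal C$ with the following property. In every instance with $\bar s\ge s_{\min}+\Delta$ and $G_C=H$, any restriction to at most $k$ routes per demand forces two nonadjacent demands to meet.*

## 4. Concluding remarks

When $\bar s\ge s_{\min}+\Delta$, the graphs attained by exact routings have the same leading exponent as the bipartite graphs. Conflict graphs are much more numerous. For almost all of them, every routing in every such instance contains an intersection that its two demands could have avoided. By Theorem 1, the forbidden induced subgraphs disappear if the threshold is lowered by one slot.

Our constructions rely on one-way arcs. Suppose instead that $G$ arises from an undirected graph by replacing each edge with two opposite arcs, the setting of [9]. Orient each 2-edge-connected component strongly [12], and route one demand along these orientations and the other along their reverses. This shows that, for $\bar s\ge s_{\min}+\Delta$, two demands conflict exactly when they must cross a bridge in the same direction. In such networks, the bridgeless conflicts sought at the end of [5] can occur only below the threshold.

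The main question left open is whether $\mathcal C$ contains every graph. We do not know this even for graphs covered by six cliques. It would also be useful to find small graphs outside $\mathcal C_1$, since those supplied by Ramsey theory are very large.

## References

[1] Abramson, F.G., Harrington, L.A., 1978. Models without indiscernibles. Journal of Symbolic Logic 43, 572–600.

[2] Afrasyab, K., 2026. Independence-system realisations in single-source unsplittable flow. arXiv:2609.17568.

[3] Alon, N., Balogh, J., Bollobás, B., Morris, R., 2011. The structure of almost all graphs in a hereditary property. Journal of Combinatorial Theory, Series B 101, 85–110.

[4] Bertero, F., Bianchetti, M., Marenco, J., 2018. Integer programming models for the routing and spectrum allocation problem. TOP 26, 465–488.

[5] Bertero, F., Marenco, J., 2025. An initial polyhedral study of the DR-AOV formulation for the routing and spectrum allocation problem. Procedia Computer Science 273, 102–109.

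[6] Bodwin, G., Hoppenworth, G., Trabelsi, O., 2022. Bridge girth: A unifying notion in network design. arXiv:2212.11944.

[7] Chlamtac, I., Ganz, A., Karmi, G., 1992. Lightpath communications: An approach to high bandwidth optical WAN's. IEEE Transactions on Communications 40, 1171–1182.

[8] Fortune, S., Hopcroft, J., Wyllie, J., 1980. The directed subgraph homeomorphism problem. Theoretical Computer Science 10, 111–121.

[9] Jarry, A., Pérennes, S., 2009. Disjoint paths in symmetric digraphs. Discrete Applied Mathematics 157, 90–97.

[10] Marenco, J., Wagler, A., 2007. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. Annals of Operations Research 150, 159–175.

[11] Nešetřil, J., Rödl, V., 1977. Partitions of finite relational and set systems. Journal of Combinatorial Theory, Series A 22, 289–312.

[12] Robbins, H.E., 1939. A theorem on graphs, with an application to a problem of traffic control. American Mathematical Monthly 46, 281–283.
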